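# A Short Proof of the Revenue Loss Bound for an LP-Based Control with Unknown Demand Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasin (2015) bounded the revenue loss of the *Probabilistic Allocation Control* (PAC) in network revenue management when demand is i.i.d. with unknown rates, the deterministic linear program (LP) is nondegenerate, and the seller re-optimizes and re-estimates periodically. We give a short, self-contained proof of this theorem under the same assumptions. The proof is a backward induction with one potential: the remaining time multiplied by the fourth power of the deviation in capacity per remaining period. It uses no stopping time and no martingale inequality. It also sharpens the theorem. For horizon $T$ and re-estimation period $h_e$, the term $h_e^2/T$ becomes $h_e^4/T^3$.

*Subject classifications:* Inventory/production: approximations/heuristics. Probability: applications.

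## 1. Introduction

A seller with fixed prices and limited resources must accept or reject requests over $T$ periods without knowing the demand rates. Under PAC, the seller periodically solves a deterministic LP with estimated rates and converts the solution into acceptance probabilities. This paper gives an elementary explanation of why PAC loses so little revenue when the LP is nondegenerate.

For known rates, Reiman and Wang (2008) showed that one well-timed re-optimization improves on the $\sqrt T$ order of loss, and Jasin and Kumar (2012) obtained bounded loss from frequent re-optimization under nondegeneracy. Jasin (2015) treated unknown rates. In his main result (his Theorem 2), the seller learns for $\lceil\log^2T\rceil$ periods, then re-optimizes every $h_o$ periods and re-estimates every $h_e$ periods, where $h_e$ is a multiple of $h_o$. Under nondegeneracy the loss is $O(\sqrt{h_o}+h_e^2/T)$, plus $O(\log^2T)$ if the LP rejects some product entirely.

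The closest later work is Chen et al. (2024), who prove bounded loss under nondegeneracy when both updates occur in every period. As they explain, estimation error destroys the martingale property of the capacity per remaining period, and Jasin handles this with a sequence of high-probability events. (We rely on their account and on Jasin's article; we have not seen its electronic companion.) Their own proof decomposes the loss by duality, stops the capacity process when it leaves a stable region, and controls the exit time by martingale concentration on carefully tuned events. A separate adaptation covers nonbinding resources. Chen (2026) also uses stopped martingales, in a model with a Markov state. Li et al. (2024) and Li and Zhang (2026) dispense with nondegeneracy, but for other controls and a hindsight benchmark.

Is it necessary to study the exit time at all? We show that it is not. Suppose $s$ periods remain and the capacity per remaining period deviates from its initial value by $u$. We prove by backward induction that the expected future loss is at most a constant times $s\|u\|^4$, plus a sum of local errors. For large $u$ this is trivial, because the potential exceeds all the revenue at stake. For small $u$ it follows by expanding a fourth power. The same step covers demand noise, estimation bias, inaccurate estimates and nonbinding resources, for every $h_o$. Only one exponential tail bound is needed, for the initial estimate.

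Several ingredients are borrowed. The recursion for capacity per remaining period comes from Jasin and Kumar (2012), and the dual accounting in (1) is that of Chen et al. (2024). Bellman inequalities (Vera et al. 2021) and quadratic potentials (Gupta 2024) have been used to analyze other controls. Using fourth moments to obtain summable errors goes back to Cantelli's proof of the strong law of large numbers. Our contribution is the potential $s\|u\|^4$ and the induction built on it, which we have not seen elsewhere.

Section 2 sets up the model. Section 3 states the basic inequality and treats re-optimization alone, §4 states the main theorem, and §5 concludes. Complete proofs are in the appendix.

## 2. Model

### 2.1. The Setting

There are $n_r$ resources and $n_p$ products. Product $j$ has price $f_j\ge0$ and uses $A_{ij}\ge0$ units of resource $i$. Each period brings at most one request, which is for product $j$ with probability $\lambda_j>0$, independently across periods. The initial capacity is $Tb$.

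We write $C(t)$ for the capacity left at the end of period $t$. The vectors $D(t,t')$ and $S(t,t')$ count requests and sales during $(t,t']$, and $R(t,t')=f'S(t,t')$ is the revenue. Vector norms are Euclidean, and $\|A\|$ is the operator norm.

### 2.2. The Deterministic Formulation and Its Dual

For $c,\mu\ge0$, let $V(c,\mu)$ be the value of
$$\mathbf{DLP}[c,\mu]:\qquad \max f'y\quad\text{s.t.}\quad Ay\le c,\quad 0\le y\le\mu .$$
The dual minimizes $p'c+r'\mu$ subject to $A'p+r\ge f$ and $p,r\ge0$. Thus $V$ is the minimum of finitely many linear functions, one for each dual vertex. In particular, it is positively homogeneous and Lipschitz. The performance measure is
$$\mathrm{Loss}=V(Tb,T\lambda)-\mathbf E[R(0,T)].$$

**Assumption (in force throughout).** $\mathbf{DLP}[b,\lambda]$ is nondegenerate: in standard form, it has an optimal basis whose basic variables are all positive.

Jasin also assumes that the optimum is unique and that demand exceeds the capacity of some resource. We need neither condition.

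Let $y^*$ be the solution given by this basis, and let $J_0=\{j:y_j^*=0\}$. From now on, $(p,r)$ is the corresponding dual solution. Put
$$g=f-A'p,\qquad v=V(b,\lambda)=p'b+r'\lambda .$$
Since $\lambda>0$, dual optimality gives $r_j=\max(g_j,0)$.

Basic variables depend continuously on the right-hand side. We can therefore fix $\delta\in(0,\min_j\lambda_j)$ so that the basis stays feasible, and hence optimal, for $\mathbf{DLP}[b+u,\mu]$ whenever $\|u\|\le\delta$ and $\|\mu-\lambda\|\le\delta$. Feasibility implies $b+u\ge0$ for all such $u$.

Write $c\succeq a$ if $c\ge a$ and $p'c=p'a$. This means that $c$ exceeds $a$ only in resources with zero dual price. Such relations can be added and multiplied by nonnegative numbers.

Define the *loss-to-go*
$$L(t)=p'C(t)+(T-t)\,r'\lambda-R(t,T).$$
Then $\mathrm{Loss}=\mathbf E[L(0)]\le vT$, and for $t\le t'$,
$$L(t)-L(t')=(t'-t)\,r'\lambda-g'S(t,t').\tag{1}$$

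### 2.3. PAC and the Asymptotic Regime

Fix integers $0\le t_0<T$ and $h\ge1$. The re-optimization times $t_0,\dots,t_N$ are the times $t_n=t_0+nh$ that precede $T$. Put $t_{N+1}=T$ and $s_n=T-t_n$, and call $(t_n,t_{n+1}]$ *block* $n$.

Let $\mathbf E_n$ denote expectation given the history up to $t_n$, including the seller's past randomization. At $t_n$ the seller holds an estimate $\hat\lambda_n\in[0,1]^{n_p}$ determined by this history. Its error is $\epsilon_n=\hat\lambda_n-\lambda$.

**Definition 1 (PAC).** During $(0,t_0]$, approve every request. At time $t_n$, compute an optimal solution $y$ of $\mathbf{DLP}[C(t_n)/s_n,\hat\lambda_n]$. During block $n$, approve each request for product $j$ independently with probability $q_j=y_j/\hat\lambda_{n,j}$, where $0/0=0$. An approved request is sold if the remaining capacity suffices.

This is Jasin's control, with the LP divided by $s_n$. We hold $(A,f,b,\lambda)$ fixed and let $T$ vary, so $T$ is a constant multiple of his scaling factor $k$. All constants depend only on $(A,f,b,\lambda)$. The notation $\alpha\lesssim\beta$ means $\alpha\le K\beta$ for such a constant $K$.

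## 3. The Effect of Re-Optimizations

We first consider a seller who never revises the estimate.

**Theorem 1.** *Suppose that the LP is nondegenerate and that PAC re-optimizes with period $h\ge1$, always using the estimate $\hat\lambda_0$.*

*(a) If $t_0=0$ and $\hat\lambda_0\in[0,1]^{n_p}$ is independent of the requests, then*
$$\mathrm{Loss}\lesssim\sqrt h+h\,\mathbf E\|\epsilon_0\|+T\,\mathbf E\|\epsilon_0\|^4 .$$

*(b) If $t_0\ge1$ and $\hat\lambda_0=D(0,t_0)/t_0$, then*
$$\mathrm{Loss}\lesssim t_0+\frac{T}{t_0^2}+\sqrt h+\frac h{\sqrt{t_0}} .$$

Part (a) implies Proposition 1 of Jasin (2015), because $\|\epsilon_0\|^4\lesssim\|\epsilon_0\|_\infty^2$. Part (b) with $t_0=\lceil\sqrt T\rceil$ gives his Theorem 1. His Remark 1 asks whether a different $t_0$ can improve on the order $\sqrt T$. It can: $t_0=\lceil T^{1/3}\rceil$ and $h\le\sqrt T$ give a loss of $O(T^{1/3})$.

Both of our theorems follow from one inequality. Let $u_n$ be the shortest vector satisfying
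$$C(t_n)/s_n\succeq b+u_n .$$
Explicitly, $u_n$ is $C(t_n)/s_n-b$, except that a positive entry is replaced by zero when its resource has $p_i=0$. Define the local error of block $n$ by
$$e_n=\begin{cases}h\left(\|\epsilon_n\|^4+s_n^{-2}\right)&\text{if }s_n\ge2h,\\[2pt] \sqrt h+h\|\epsilon_n\|&\text{if }s_n<2h.\end{cases}$$

**Proposition 1.** *Suppose that the LP is nondegenerate. There are constants $\kappa$ and $M$ such that, for all $T$, $t_0$ and $h$, all estimates as in §2.3, and all $n\le N$,*
$$\mathbf E_n[L(t_n)]\le\kappa\,s_n\|u_n\|^4+M\,\mathbf E_n\sum_{m=n}^Ne_m .\tag{2}$$
*Consequently, if $t_n\le T/2$,*
$$\mathbf E[L(t_n)]\lesssim\frac{t_n^4}{T^3}+\sqrt h+h\max_{m\ge n}\mathbf E\|\epsilon_m\|+h\sum_{m\ge n}\mathbf E\|\epsilon_m\|^4 .\tag{3}$$

**Remark 1 (Why the Fourth Power?).** Over one block, the factor $s_n$ falls by $h$, which frees $h\|u_n\|^4$ of the potential. This absorbs the cross terms between $u_n$ and the new errors. With re-estimation in every period, the remaining expected charge at time $t$ is of order $t^{-2}+(T-t)^{-2}$, which has a bounded sum. With a square in place of the fourth power, the charge would be $t^{-1}+(T-t)^{-1}$, and a logarithm would be lost.

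## 4. The Effect of Joint Re-Optimizations and Re-Estimations

Now let $h=h_o$ and $h_e=zh_o$, where $z$ is a positive integer. The seller re-estimates at $t_0,t_0+h_e,t_0+2h_e,\dots$ and always uses the latest estimate:
$$\hat\lambda_n=D(0,t_{iz})/t_{iz}\qquad\text{for } iz\le n<(i+1)z,\quad i\ge 0 .$$

**Theorem 2.** *Suppose that the LP is nondegenerate and $t_0=\lceil\log^2T\rceil$. Uniformly over $T$, $h_o\ge1$ and multiples $h_e$ of $h_o$,*
$$\mathrm{Loss}\lesssim\sqrt{h_o}+\frac{h_e^4}{T^3}\qquad\text{if }J_0=\varnothing,$$
$$\mathrm{Loss}\lesssim\log^2T+\sqrt{h_o}+\frac{h_e^4}{T^3}\qquad\text{if }J_0\ne\varnothing.$$

For $h_e\le T$ we have $h_e^4/T^3\le h_e^2/T$. Theorem 2 therefore contains both cases of Theorem 2 of Jasin (2015), over its whole range of parameters. It does not require $h_e$ to divide $T-t_0$. The last term is bounded as soon as $h_e\le T^{3/4}$, so about $T^{1/4}$ re-estimations suffice where the earlier bound called for $\sqrt T$.

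The proof splits the horizon into three parts. The learning periods produce the logarithmic term. The first re-estimation interval costs $O(1)$, unless it is so long that the theorem is trivial. Inequality (3) covers the rest.

**Remark 2 (Updating in Every Period).** Take $t_0=h_o=h_e=1$ instead. The first period costs $O(1)$ by (1), and $\mathbf E\|\epsilon_m\|^4\le48/(m+1)^2$ by (4) below. Hence (3) with $n=0$ gives $\mathrm{Loss}=O(1)$, whether or not $J_0$ is empty. This recovers the bounded-loss result of Chen et al. (2024) in the present nondegenerate model.

## 5. Closing Remarks

The guarantees for periodic PAC with unknown rates reduce to a one-block estimate for the potential $s\|u\|^4$. We have worked in the discrete-time model in which Jasin's theorems are stated. As in earlier analyses of PAC, the constants deteriorate as the LP approaches degeneracy. We do not claim that the term $h_e^4/T^3$ or the rate $T^{1/3}$ is best possible.

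## Appendix. Proofs

### A.1. Preliminaries

**Lemma 1.** *Let $c\succeq b+u$, with $\|u\|\le\delta$ and $\|\mu-\lambda\|\le\delta$. Then $V(c,\mu)=p'c+r'\mu$. Every optimal solution $y$ of $\mathbf{DLP}[c,\mu]$ satisfies $c\succeq Ay$ and $g_jy_j/\mu_j=r_j$ for all $j$.*

*Proof.* By the choice of $\delta$, we have $V(c,\mu)\ge V(b+u,\mu)=p'c+r'\mu$. For feasible $y$,
$$p'c+r'\mu-f'y=p'(c-Ay)+\sum_j(r_j\mu_j-g_jy_j).$$
Each term on the right is nonnegative, so each vanishes at an optimum. ∎

We also need a moment bound. If $Y$ is a sum of $m$ independent random vectors of norm at most one, then
$$\mathbf E\|Y-\mathbf EY\|^4\le48m^2.\tag{4}$$
To see this, let $\xi_i$ be the centered summands and expand the left side as $\sum_{i,j,k,l}\mathbf E[(\xi_i'\xi_j)(\xi_k'\xi_l)]$. A term vanishes if some index occurs exactly once. At most $3m^2$ terms remain, and each is at most $16$.

By (4), the error $\epsilon$ of an empirical estimate based on $m$ periods satisfies $\mathbf E\|\epsilon\|^4\le48/m^2$, and hence $\mathbf E\|\epsilon\|\le3/\sqrt m$.

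Next consider block $n$, of length $\ell\le h$, with LP solution $y$. Let $X$ count its *approved* requests, whether or not they are sold. Since $\mathbf E_nX_j=\ell q_j\lambda_j$ and $y_j=q_j\hat\lambda_{n,j}$,
$$\|\mathbf E_nX-\ell y\|\le h\|\epsilon_n\|,\qquad \mathbf E_n\|X-\mathbf E_nX\|^4\le48h^2.\tag{5}$$

### A.2. Proof of Proposition 1

Define $\kappa$ by $\kappa\delta^4=2(v+\delta\|p\|)+\|g\|$. We prove (2) by backward induction on $n$. Cases 1 and 2 do not use the induction hypothesis, and together they cover $n=N$. Write $u=u_n$. Since revenue is nonnegative,
$$L(t_n)\le s_n(v+p'u).\tag{6}$$

**Case 1: $\|u\|>\delta$.** By (6),
$$L(t_n)\le s_n(v+\delta\|p\|)\|u\|/\delta\le\kappa s_n\|u\|^4 .$$

**Case 2: $\|u\|\le\delta$ and $s_n<2h$.** Put $V_m=V(C(t_m),s_m\lambda)$, so that $V_{N+1}=0$. By Lemma 1 with $\mu=\lambda$,
$$L(t_n)=V_n-R(t_n,T)=\sum_{m=n}^N\big[V_m-V_{m+1}-R(t_m,t_{m+1})\big].$$
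Consider a block $m\ge n$, with length $\ell$, LP solution $y$, approvals $X$ and sales $S$. The vector $s_my$ is optimal for $\mathbf{DLP}[C(t_m),s_m\hat\lambda_m]$, and $s_{m+1}y$ is feasible for $\mathbf{DLP}[C(t_m)-\ell Ay,\,s_{m+1}\hat\lambda_m]$. Since $V$ is Lipschitz and $s_m<2h$,
$$V_m-V_{m+1}-f'S\lesssim\|S-\ell y\|+h\|\epsilon_m\| .$$

If $S_j<X_j$, then some resource $i$ ends the block with $0\le C_i(t_{m+1})<A_{ij}$. Using $C(t_m)\ge\ell Ay$, we get
$$A_{ij}(X_j-S_j)\le(AX)_i-C_i(t_m)+C_i(t_{m+1})<\big(A(X-\ell y)\big)_i+A_{ij}.$$
Hence $\|S-\ell y\|\lesssim1+\|X-\ell y\|$. By (5), $\mathbf E_m[V_m-V_{m+1}-f'S]\lesssim e_m$. Summing over $m$ gives (2) for a large enough constant $M$.

**Case 3: $\|u\|\le\delta$ and $s_n\ge2h$.** Write $s=s_{n+1}$ and $\epsilon=\epsilon_n$, so that $h\le s$ and $s_n=s+h\le2s$. Let $y$ and $X$ be the LP solution and the approvals of block $n$.

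*Capacity after the block.* Put $a=Ay$ if $\|\epsilon\|\le\delta$, and $a=b+u$ otherwise. Then $C(t_n)/s_n\succeq a$, by Lemma 1 or by the definition of $u$. Add $h$ times this relation to $s$ times the relation $C(t_n)/s_n\succeq b+u$, and subtract $AX$. The result is
$$C(t_n)-AX\succeq s(b+w),\qquad\text{where}\quad w=u+\Delta/s,\quad\Delta=ha-AX .$$

We claim that
$$\mathbf E_{n+1}[L(t_n)]\le(h\,r'\lambda-g'X)+\kappa s\|w\|^4+M\,\mathbf E_{n+1}\sum_{m>n}e_m .\tag{7}$$
If $\|w\|\le\delta$, then $C(t_n)-AX\ge0$, so every approved request is sold and $\|u_{n+1}\|\le\|w\|$. The claim then follows from (1) and the induction hypothesis. If $\|w\|>\delta$, it follows from (6), because
$$L(t_n)+g'X\le2s(v+\delta\|p\|)+s\|g\|=\kappa s\delta^4\le\kappa s\|w\|^4 .$$

*First moments.* We have
$$\mathbf E_n[h\,r'\lambda-g'X]\lesssim h\|\epsilon\|^4,\qquad\|\mathbf E_n\Delta\|\lesssim h\|\epsilon\| .\tag{8}$$
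Indeed, if $\|\epsilon\|\le\delta$, then $g_jq_j=r_j$ by Lemma 1, so the first expectation is zero, and the second bound follows from (5). If $\|\epsilon\|>\delta$, both bounds hold because their left sides are $\lesssim h$.

*The potential.* Put $\gamma=\|\epsilon\|+s^{-1/2}$. From (5), (8) and $h\le s$,
$$\mathbf E_n\|\Delta\|^4\lesssim h^4\|\epsilon\|^4+h^2\le h^2s^2\gamma^4,\qquad\text{and so}\qquad\mathbf E_n\|\Delta\|^2\lesssim hs\gamma^2 .$$
For any vector $x$, squaring $\|u\|^2+2u'x+\|x\|^2$ and applying the Cauchy–Schwarz inequality gives
$$\|u+x\|^4\le\|u\|^4+4\|u\|^2u'x+8\|u\|^2\|x\|^2+3\|x\|^4 .$$
Take $x=\Delta/s$. For some constants $K$ and $K'$,
$$\begin{aligned}s\,\mathbf E_n\|w\|^4&\le s\|u\|^4+Kh\left(\|u\|^3\gamma+\|u\|^2\gamma^2+\gamma^4\right)\\&\le(s+h)\|u\|^4+K'h\gamma^4,\end{aligned}\tag{9}$$
where the second line is Young's inequality.

Now apply $\mathbf E_n$ to (7) and insert (8) and (9). Since $s+h=s_n$ and $h\gamma^4\lesssim e_n$,
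$$\mathbf E_n[L(t_n)]\le\kappa s_n\|u\|^4+K''e_n+M\,\mathbf E_n\sum_{m>n}e_m .$$
The constant $K''$ does not depend on $M$. Choosing $M\ge K''$ completes the induction and proves (2).

**Derivation of (3).** For $t\le T/2$ and any vector $0\le S\le D(0,t)$,
$$\left\|\frac{Tb-AS}{T-t}-b\right\|=\frac{\|tb-AS\|}{T-t}\le2(\|b\|+\|A\|)\frac tT .\tag{10}$$
Thus $s_n\|u_n\|^4\lesssim t_n^4/T^3$ when $t_n\le T/2$. At most two blocks have $s_m<2h$. Over the other blocks, $\sum h/s_m^2\le\sum_{i\ge2}h/(ih)^2\le1$. Taking expectations in (2) gives (3). ∎

### A.3. Proof of Theorem 1

Since (a) and (b) are unaffected or weakened by increasing $h$ beyond $T$, we may assume $h\le T$. Then $h(N+1)\le2T$, and part (a) is (3) with $n=0$.

Part (b) follows from $\mathrm{Loss}\le vT$ if $t_0>T/2$. Otherwise, (1) gives $L(0)-L(t_0)\lesssim t_0$. Apply (3) with $n=0$, using $t_0^4/T^3\le t_0$, $\mathbf E\|\epsilon_0\|\le3/\sqrt{t_0}$ and $\mathbf E\|\epsilon_0\|^4\le48/t_0^2$. ∎

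### A.4. Proof of Theorem 2

Let $\tau=t_0+h_e$. Since $\tau^4/T^3\lesssim1+h_e^4/T^3$, it suffices to show that
$$\mathrm{Loss}\lesssim t_0\mathbf 1\{J_0\ne\varnothing\}+\sqrt{h_o}+\tau^4/T^3 .$$
Fix $\eta\in(0,1/2]$ with $2\eta(\|b\|+\|A\|)\le\delta$. If $\tau>\eta T$, then $\mathrm{Loss}\le vT\lesssim\tau^4/T^3$, and we are done.

Assume now that $\tau\le\eta T$. Then (10) gives $\|u_n\|\le\delta$ whenever $t_n\le\tau$. With $S=D(0,\tau)$, it also gives $Tb-AD(0,\tau)\ge0$. So every request approved by time $\tau$ is sold.

*The interval $(0,t_0]$.* By (1),
$$\mathbf E[L(0)-L(t_0)]=t_0(r-g)'\lambda\lesssim t_0 .$$
If $J_0=\varnothing$, this term is zero. Indeed, Lemma 1 gives $g_jy_j^*/\lambda_j=r_j\ge0$, so $y^*>0$ forces $g\ge0$ and hence $r=g$.

*The interval $(t_0,\tau]$.* Every block here uses the estimate $\hat\lambda_0$. If $\|\epsilon_0\|\le\delta$, Lemma 1 gives $g_jq_j=r_j$ in each block, so each increment (1) has conditional mean zero. Otherwise the increments total at most a constant times $T$.

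Hoeffding's (1963) inequality says that an average of $m$ i.i.d. $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2mx^2}$. Applying it to each coordinate of $\epsilon_0$, and using $t_0\ge\log^2T$, we get
$$\mathbf E[L(t_0)-L(\tau)]\lesssim T\,\mathbf P(\|\epsilon_0\|>\delta)\le2n_pT\,e^{-2\delta^2t_0/n_p}\lesssim1 .$$

*The interval $(\tau,T]$.* Note that $\tau=t_z$. For $i\ge1$, the $i$th re-estimate is based on at least $ih_e$ periods and is used in at most $z$ blocks. By (4),
$$h_o\max_{m\ge z}\mathbf E\|\epsilon_m\|\le\frac{3h_o}{\sqrt{h_e}}\le3\sqrt{h_o},\qquad h_o\sum_{m\ge z}\mathbf E\|\epsilon_m\|^4\le\sum_{i\ge1}\frac{48h_e}{(ih_e)^2}\lesssim1 .$$
Hence (3) with $n=z$ gives $\mathbf E[L(\tau)]\lesssim\sqrt{h_o}+\tau^4/T^3$.

Adding the three contributions proves the theorem. ∎

## References

Chen G, Li X, Ye Y (2024) An improved analysis of LP-based control for revenue management. *Oper. Res.* 72(3). arXiv:2101.11092.

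Chen Z (2026) Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577.

Gupta V (2024) Greedy algorithm for multiway matching with bounded regret. *Oper. Res.* 72(3).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Jasin S (2015) Performance of an LP-based control for revenue management with unknown demand parameters. *Oper. Res.* 63(4):909–915.

Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* 37(2):313–345.

Li G, Wang Z, Zhang J (2024) Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Reiman MI, Wang Q (2008) An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* 33(2):257–282.

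Vera A, Banerjee S, Gurvich I (2021) Online allocation and pricing: Constant regret via Bellman inequalities. *Oper. Res.* 69(3):821–840.
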